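# Welfare Maximization under an Estimated Budget: Impossibility without Uniformity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner selects an eligibility policy from data and has to estimate its cost as well as its benefit. Sun (2025) gave sufficient conditions under which no statistical rule is uniformly welfare-efficient and uniformly within budget. I show that the conflict survives when uniformity is dropped from both requirements, and I characterize when it occurs. For every model that is compact in total variation, I derive the exact minimal overrun probability of an efficient rule, in both the uniform and the pointwise sense. For unrestricted distributions with nonnegative costs, every countable VC class of policies falls into one of three regimes. The overrun that must be tolerated is zero, just above order $1/n$, or just above order $1/\sqrt n$. Income thresholds belong to the last regime.

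## 1 Introduction

A government that uses an experiment to set eligibility for a welfare program would like two assurances. With enough data, the selected policy should do about as well as the best affordable policy, and it should itself be affordable. Sun (2025) calls these properties asymptotic welfare efficiency and asymptotic feasibility. Her Theorem 2.1 considers a distribution at which the budget binds and any cheaper policy loses a fixed amount of welfare. A rule with both properties there must overspend along a sequence of nearby distributions, so it cannot be uniformly feasible.

In that theorem the unfavorable distribution changes with the sample size. A planner who faces one fixed population might hope that pointwise guarantees remain available. This paper addresses three questions. What is the exact condition for impossibility? Does giving up uniformity help? If some overspending must be tolerated, how much?

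First, I define an index of local conflict between welfare and the budget. It determines the smallest overrun probability that an efficient rule can guarantee, uniformly or pointwise (Theorem 2.1). Sun's assumptions imply that the index equals one at a single distribution. Pointwise guarantees fail when the conflict recurs at every member of some subfamily.

Second, this recurrence happens in the simplest threshold problem, even when benefits are known. Any rule that is efficient under every take-up function overspends under a generic *fixed* take-up function, with probability tending to one along a subsequence (Theorem 2.2). Generic take-up functions have strictly increasing budget functions, so they do not satisfy Sun's assumptions.

Third, I find all tolerances $s_n$ for which some rule is efficient and overspends by at most $s_n$ under every distribution (Theorem 2.3). Depending on the combinatorics of the policy class, either $s_n=0$ is attainable, or the exact condition is $ns_n\to\infty$, or it is $\sqrt n s_n\to\infty$. When net costs may be negative, the middle regime disappears (Theorem 2.4).

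Section 1.1 reviews earlier work, and Section 2 states the theorems. Sections 3 and 4 describe the rules that attain the tolerances. Section 5 concludes. Proofs are in the Appendix.

### 1.1 Literature review

The framework of statistical treatment choice and empirical welfare maximization is due to Manski (2004) and Kitagawa and Tetenov (2018). The closest paper is Sun (2025). Besides the uniform impossibility, her Proposition 3.1 shows a pointwise failure of one particular rule, the sample-analog rule. Liu (2022) restores compatibility by allowing slack in the definition of feasibility, and Sakaguchi (2021) bounds regret and overspending for dynamic policies. To my knowledge, no earlier result excludes pointwise guarantees for all rules or characterizes the slack they require.

Neyman–Pearson classification has the same structure. Cannon et al. (2002) and Scott and Nowak (2005) relax the empirical constraint, and the rule in Section 3 is theirs. Rigollet and Tong (2011) show that tightening the constraint can cause a non-vanishing loss. Kalan and Kpotufe (2024) find minimax rates $0$, $n^{-1}$ and $n^{-1/2}$, up to logarithms. Their rates concern the worst-case loss in the objective when the constraint is known or has a given slack. Mine concern violation of the constraint under a fixed distribution, and they divide the classes differently. For example, thresholds are easy in their classification and hard in mine.

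Classifying problems by guarantees that hold for each fixed distribution follows Bousquet et al. (2021) and Hanneke and Moran (2026), who study unconstrained classification. I use the former's infinite Littlestone trees and online learning theorem, together with the expert construction of Ben-David, Pál and Shalev-Shwartz (2009). The ladders below are a complemented form of infinite elasticity (Wright, 1989; Motoki, Shinohara and Wright, 1991), with a common point added. Decomposing a model into countably many closed sets is familiar from pointwise consistent testing (Dembo and Peres, 1994). The lower bounds combine Sun's contiguity argument with the classical method of condensing singularities by Baire's theorem.

## 2 Theoretical results

### 2.1 Motivation and setup

An individual has benefit $\tau\in[-1,1]$, cost $C\in[-1,1]$ and characteristics $X$ in a Polish space $\mathcal X$. Their joint distribution $P$ belongs to a model $\mathcal P$. A policy is a Borel set $g\subseteq\mathcal X$ of eligible characteristics. The policy class $\mathcal G$ contains $\emptyset$ and carries a $\sigma$-field that makes $(g,x)\mapsto\mathbf 1\{x\in g\}$ measurable. Fix a budget $k\in(0,1)$ and let
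$$
W(g;P)=\mathbb E_P[\tau\mathbf 1\{X\in g\}],\qquad B(g;P)=\mathbb E_P[C\mathbf 1\{X\in g\}],
$$
$$
V(P)=\sup\{W(g;P):g\in\mathcal G,\ B(g;P)\le k\}.
$$
I also apply $W$, $B$ and their sample analogs $\widehat W_n$, $\widehat B_n$ to sets outside $\mathcal G$.

A statistical rule selects $\hat g_n\in\mathcal G$ from $n$ independent observations of $(\tau,C,X)$. It is universally measurable and may use independent randomization. In a trial with a known propensity score and strict overlap, rescaled inverse-propensity scores can serve as $(\tau,C)$. Conversely, trial data can be simulated from direct observations, so the lower bounds apply to trials too.

Let $d(P,Q)=\sup_A|P(A)-Q(A)|$ be the total variation distance. All topological statements about distributions refer to $d$. Both $W(g;\cdot)$ and $B(g;\cdot)$ are 2-Lipschitz.

**Example 2.1 (Income thresholds with imperfect take-up).** Income $X$ is uniform on $[0,1]$, the nonempty policies are the intervals $[0,t]$, and $\tau=1$. Cost is binary, with unknown take-up function $c(x)=\Pr\{C=1\mid X=x\}$. Threshold $t$ has welfare $t$ and budget $\int_0^tc$. The distance $d$ is the $L^1$ distance between take-up functions.

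### 2.2 Desirable properties for statistical rules

For a given rule, write
$$
p_n(P;s)=\Pr\nolimits_{P^n}\{B(\hat g_n;P)>k+s\}.
$$

**Definition 2.1.** A rule is *efficient* under $P$ if $\Pr_{P^n}\{W(\hat g_n;P)<V(P)-\epsilon\}\to0$ for every $\epsilon>0$. It is *feasible with tolerance* $s_n\ge0$ under $P$ if $p_n(P;s_n)\to0$, and *feasible* if this holds with $s_n=0$. A property holds *on* $\mathcal P$ if it holds under each $P\in\mathcal P$. It holds *uniformly* if the convergence is uniform over $\mathcal P$.

With $s_n=0$, these are Sun's definitions. The best uniform and pointwise bounds on the overrun probability are
$$
\alpha_{\rm unif}(\mathcal P)=\inf_{\hat g}\limsup_n\sup_{P\in\mathcal P}p_n(P;0),\qquad
\alpha_{\rm pt}(\mathcal P)=\inf_{\hat g}\sup_{P\in\mathcal P}\limsup_n p_n(P;0).
$$
Both infima run over the rules that are efficient on $\mathcal P$.

### 2.3 A sharp impossibility result

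Let $\Pi_\epsilon(P)$ be the set of probability distributions on $\mathcal G$ concentrated on $\{g:W(g;P)\ge V(P)-\epsilon\}$.

**Definition 2.2.** For a family $\mathcal S$ of distributions and $P\in\mathcal S$, the *conflict index* is
$$
\rho(P;\mathcal S)=\sup_{\epsilon>0}\ \inf_{\delta>0}\ \inf_{\pi\in\Pi_\epsilon(P)}\ \sup_{Q\in\mathcal S:\,d(P,Q)<\delta}\pi\{g:B(g;Q)>k\}.
$$

The index is the risk of overspending under a neighbor of $P$ that one must accept in order to do well under $P$. It involves only population quantities.

**Theorem 2.1.** *Let $\mathcal P$ be compact.*

*(a)* $\displaystyle\alpha_{\rm unif}(\mathcal P)=\sup_{P\in\mathcal P}\rho(P;\mathcal P)$.

*(b)* $\displaystyle\alpha_{\rm pt}(\mathcal P)=\sup_{\emptyset\ne\mathcal S\subseteq\mathcal P}\ \inf_{P\in\mathcal S}\rho(P;\mathcal S)$.

*(c) Suppose $V$ is upper semicontinuous on $\mathcal P$. A uniformly efficient and uniformly feasible rule exists if and only if $\rho(P;\mathcal P)=0$ for all $P\in\mathcal P$.*

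*Without compactness, "$\ge$" holds in (a) for every model and in (b) for every closed model.*

The semicontinuity in (c) holds whenever $\mathcal G$ is compact in $L^1(P)$ for each $P$. This covers finite classes and Example 2.1.

Part (a) contains Sun's impossibility. Her Assumptions 2.2 and 2.3 imply that, for some $\epsilon>0$, every policy with $W(g;P_0)\ge V(P_0)-\epsilon$ has $B(g;P_0)\ge k$. Her Assumption 2.1 provides a contiguous sequence $P_{h_n}$ under which all policies with $B(g;P_0)=k$ are infeasible. Contiguity of the product measures forces $d(P_{h_n},P_0)\to0$, so each policy with $B(g;P_0)>k$ is eventually infeasible as well. Hence $\rho(P_0;\mathcal P)=1$.

Part (b) says that the pointwise problem is obstructed exactly by subfamilies in which each member conflicts with other members. Example 2.1 contains such a subfamily. Fix $a\in(k,1)$ and a Lipschitz take-up function $c_0$ that has integral $k$ and vanishes on $[a,1]$. Consider the compact model
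$$
\{c_0+f:\ f\ge0,\ f=0\text{ on }[0,a],\ f\text{ is 1-Lipschitz}\}.
$$
Let $\mathcal S$ consist of the members for which the maximal interval $[0,b]$ on which $f=0$ has $b>a$. The optimal threshold is then $b$. Put $b'=(a+b)/2$. Replacing $f$ by $(1-\eta)f+\eta(x-b')_+$ makes every threshold above $b'$ infeasible, however small $\eta>0$ is, and the new distribution is again in $\mathcal S$. Thus $\rho(\cdot;\mathcal S)\equiv1$ and $\alpha_{\rm pt}=1$.

When take-up is unrestricted, the failure is generic and can be quantified. A set is *residual* if it contains a countable intersection of dense open sets. In a complete space, residual sets are dense.

**Theorem 2.2.** *In Example 2.1, let $\mathcal P$ consist of all take-up functions with $\int_0^1c\ge k$. For every rule that is efficient on $\mathcal P$, there is a residual set of $P\in\mathcal P$ such that $0<c<1$ almost everywhere and*
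$$
\limsup_n p_n(P;M/\sqrt n)=1\quad\text{for every }M\ge0.
$$

Sun's Corollary 3.3 gives a good rule when conditional costs are bounded away from zero. There is no contradiction, because that rule need not be efficient when take-up vanishes on an interval. Theorem 2.2 shows that insisting on efficiency in those special populations causes overspending in generic ones.

### 2.4 The size of the unavoidable overrun

Call a tolerance sequence $s_n\ge0$ *attainable* on $\mathcal P$ if some rule is efficient on $\mathcal P$ and feasible with tolerance $s_n$ on $\mathcal P$. Let $\mathcal P_+$ be the set of all distributions with $C\ge0$, and let $\mathcal P_\pm$ be the set of all distributions.

**Assumption 2.1.** $\mathcal G$ is countable and has finite VC dimension.

**Definition 2.3.** All policies in this definition belong to $\mathcal G$.

- A *ladder* is a point $x_0$ and a sequence $(g_j,x_j)_{j\ge1}$ with $x_0\in g_j$ and $x_j\in g_j\setminus g_l$ for all $l>j\ge1$.
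- An *exchange ladder* is a sequence $(g_j,x_j,y_j)_{j\ge1}$ with $x_j\in g_j\setminus g_l$ and $y_j\in g_l\setminus g_j$ for all $l>j\ge1$.
- An *infinite Littlestone tree*, or *tree* for short, is a family of points $z_u$ indexed by finite binary strings with the following property. For every string $b_1\dots b_r$, some policy $g$ has $\mathbf 1\{z_{b_1\dots b_{i-1}}\in g\}=b_i$ for all $i\le r$.

Along a ladder, one group after another loses eligibility for good. Along an exchange ladder, another group gains it each time. An exchange ladder yields a ladder: take $x_0=y_1$ and discard the first rung. A tree also yields one: take the root as $x_0$, followed by $z_1,z_{10},z_{100},\dots$. The cases below are therefore exclusive and exhaustive.

**Theorem 2.3.** *Under Assumption 2.1, the following hold on $\mathcal P_+$.*

*(a) If $\mathcal G$ has no ladder, then $s_n=0$ is attainable.*

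*(b) If $\mathcal G$ has a ladder, but no exchange ladder and no tree, then $s_n$ is attainable if and only if $ns_n\to\infty$.*

*(c) If $\mathcal G$ has an exchange ladder or a tree, then $s_n$ is attainable if and only if $\sqrt n s_n\to\infty$.*

In particular, a rule that is efficient and feasible on $\mathcal P_+$ exists if and only if there is no ladder. Necessity in (b) and (c) comes from the next result, which does not need Assumption 2.1.

**Proposition 2.1.** *Let $\mathcal P_1$ be the set of distributions with $\tau=1$ and $C\in\{0,1\}$. Fix a rule that is efficient on $\mathcal P_1$ and an infinite set $\mathcal N$ of sample sizes.*

*(i) If $\mathcal G$ has a ladder, some $P\in\mathcal P_1$ satisfies $\limsup_{n\in\mathcal N}p_n(P;M/n)\ge e^{-M}$ for all $M\ge0$.*

*(ii) If $\mathcal G$ has an exchange ladder or a tree, some $P\in\mathcal P_1$ satisfies $\limsup_{n\in\mathcal N}p_n(P;M/\sqrt n)=1$ for all $M\ge0$.*

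**Example 2.2 (All three regimes occur).** Add $\emptyset$ to each of the following classes.

1. Sun's Medicaid class sets an income threshold for each of finitely many family sizes. With rational thresholds, bisection gives a tree, so the class is in case (c).
2. With thresholds in $\{0,1,2,\dots\}$, the same class is in case (a). By Dickson's lemma, every infinite sequence of policies has $g_j\subseteq g_l$ for some $j<l$.
3. On $\{0,1,2,\dots\}$, the policies $g_j=\{0\}\cup\{j,j+1,\dots\}$, $j\ge1$, cover a priority group and everyone with a high score. They form a ladder, and nestedness excludes an exchange ladder. No point is both included and omitted by infinitely many policies, so there is no tree. This is case (b).
4. On $\{0,1\}\times\mathbb N$, the policies $g_j=\{(0,i):i\le j\}\cup\{(1,i):i\ge j\}$ form an exchange ladder and have no tree. Since rational thresholds for a single group have a tree and no exchange ladder, both alternatives in (c) are needed.

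Sun emphasizes programs whose net cost can be negative. For these the classification is simpler.

**Theorem 2.4.** *Let Assumption 2.1 hold. If every point belongs to only finitely many policies, then $s_n=0$ is attainable on $\mathcal P_\pm$. Otherwise, $s_n$ is attainable on $\mathcal P_\pm$ if and only if $\sqrt n s_n\to\infty$.*

## 3 Relaxed sample-analog rule

Every positive claim in Theorems 2.3 and 2.4, except case (b), is delivered by
$$
\hat g_n\in\arg\max\{\widehat W_n(g):g\in\mathcal G,\ \widehat B_n(g)\le k+t_n\}.
$$
Here and below, ties are broken by a fixed enumeration of $\mathcal G$.

**Proposition 3.1.** *Let Assumption 2.1 hold and let $\sqrt n t_n\to\infty$. The relaxed rule is uniformly efficient and uniformly feasible with tolerance $2t_n$ on $\mathcal P_\pm$. Suppose also that $t_n\to0$. Then the rule is feasible on $\mathcal P_+$ if there is no ladder, and on $\mathcal P_\pm$ if every point belongs to finitely many policies.*

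The first assertion is standard. The second holds because, under these conditions, each distribution leaves an interval just above $k$ that contains the budget of no policy.

The proposition extends to any VC class whose members are pointwise limits of sequences from a countable subclass. One maximizes over that subclass, which produces the same patterns on every sample. Cases (a) and (c) of Theorem 2.3 therefore hold for such classes too, including real-valued thresholds.

## 4 Anchored rule

Case (b) asks for control of the budget at a scale far below its standard error. Suppose a set $e$ is known to cost at most $k$. If no cost is observed in $g\setminus e$, then $g$ can exceed the budget only by an amount of order about $1/n$. I call such a set an *anchor*. The difficulty is to settle on finitely many anchors, since a rule that keeps adopting new ones can be misled each time.

Candidates come from the following result of Bousquet et al. (2021, Theorem 3.1 and Corollary 3.5).

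> Let $\mathcal G$ be a countable class of Borel subsets of a Polish space, with no tree. To each finite labeled sequence $T=((x_1,b_1),\dots,(x_r,b_r))$ one can assign a set $e_T$, with $(T,x)\mapsto\mathbf 1\{x\in e_T\}$ universally measurable, such that the following holds. If every initial segment $T_r$ of an infinite labeled sequence agrees with some member of $\mathcal G$, then $\mathbf 1\{x_{r+1}\in e_{T_r}\}\ne b_{r+1}$ for only finitely many $r$.

Let $\mathcal E_m$ collect the sets $e_T$ for all subsequences of $X_1,\dots,X_m$ and all binary labelings. These families increase with $m$, and $|\mathcal E_m|\le3^m$. Put $t_n=n^{-1/4}$. The *anchored rule* has three steps.

1. Let $\mathcal A_m=\{e\in\mathcal E_m:\widehat B_n(e)\le k+t_n\}$. Find the least $\hat m\le n/2$ such that every policy with $|\widehat B_n(g)-k|\le t_n$ has $\widehat B_n(g\setminus e)\le3t_n$ for some $e\in\mathcal A_{\hat m}$. Set $\mathcal A=\mathcal A_{\hat m}$, or $\mathcal A=\emptyset$ if there is no such index.
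2. Approve $\emptyset$ and every policy with $\widehat B_n(g)\le k-t_n$. Also approve $g$ if it is among the first $\lfloor ns_n\rfloor$ policies and, for some $e\in\mathcal A$, no observation $i>n/2$ has both $X_i\in g\setminus e$ and $C_i>0$.
3. Select an approved policy that maximizes $\widehat W_n$.

**Proposition 4.1.** *Let Assumption 2.1 hold, and suppose $\mathcal G$ has no exchange ladder and no tree. If $ns_n\to\infty$, the anchored rule is efficient and feasible with tolerance $s_n$ on $\mathcal P_+$.*

## 5 Conclusion

The conflict between welfare and an estimated budget does not come from uniformity alone. It arises under fixed distributions, and for income thresholds it arises generically. The conflict index gives the unavoidable overrun probability in compact models. Ladders and trees give the unavoidable size of the overrun in unrestricted models.

The rules behind Theorem 2.1 and Proposition 4.1 establish existence and are not designed for computation. I do not determine when the infima in Theorem 2.1(a)–(b) are attained, or whether countability can be removed from Theorem 2.3(b).

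## Appendix A. Proofs of theorems

I use two standard facts about a countable VC class (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). It is totally bounded in $L^1$ of every finite measure. The suprema of $|\widehat W_n-W|$ and $|\widehat B_n-B|$ over the class have expectation $O(n^{-1/2})$, uniformly in $P$.

### Proof of Theorem 2.1

*Lower bounds.* Fix a rule that is efficient on $\mathcal P$. Let $P\in\mathcal S\subseteq\mathcal P$ and $0\le a<\rho(P;\mathcal S)$. Choose $\epsilon$ for which the double infimum in Definition 2.2 exceeds $a$.

Given $\eta\in(0,1)$, the event $\{W(\hat g_n;P)\ge V(P)-\epsilon\}$ has $P^n$-probability at least $1-\eta$ for all large $n$. The conditional law $\pi$ of $\hat g_n$ given this event lies in $\Pi_\epsilon(P)$. So some $Q_n\in\mathcal S$ has $d(P,Q_n)<\eta/n$ and $\pi\{B(g;Q_n)>k\}>a$. Since $d(P^n,Q_n^n)\le\eta$,
$$
p_n(Q_n;0)\ge(1-\eta)a-\eta\ge a-2\eta.
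$$
Taking $\mathcal S=\mathcal P$ proves "$\ge$" in (a). If $a<\inf_{P\in\mathcal S}\rho(P;\mathcal S)$, the argument applies at every $P\in\mathcal S$. Lemma B.1 then gives $P\in\overline{\mathcal S}$ with $\limsup_np_n(P;0)\ge a$. This proves "$\ge$" in (b) for closed models.

*A rule.* Let $\mathcal P$ be compact. There are estimators $\hat P_n$, each taking finitely many values in $\mathcal P$, and numbers $\delta_n\to0$ such that
$$
\sup_{P\in\mathcal P}\Pr\nolimits_{P^n}\{d(\hat P_n,P)>\delta_n\}\to0.
$$
To construct them, follow Yatracos (1985). Take a finite $\delta$-net and, for each pair of its elements, a set that attains their distance. Select the element closest to the empirical distribution on these sets. Its error is at most $3\delta$ plus twice the largest empirical deviation on these sets. Then let $\delta$ decrease slowly with $n$.

Fix $\alpha>0$. Call a closed set $F\subseteq\mathcal P$ *good* if $\rho(P;F)<\alpha$ for all $P\in F$. Suppose that good sets $F_1,F_2,\dots$ cover $\mathcal P$. Let $U$ be the first nonempty set among
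$$
F_i\cap\{Q:d(Q,\hat P_n)\le\delta_n\},\qquad i=1,2,\dots.
$$
Call $\pi$ *safe* if $\pi\{B(g;Q)>k\}\le\alpha$ for all $Q\in U$. The point mass at $\emptyset$ is safe. Choose a safe $\pi$ that maximizes the $\pi$-essential infimum of $W(g;\hat P_n)$ up to $1/n$, and draw $\hat g_n$ from it. This is measurable because $\hat P_n$ takes finitely many values.

Fix $P$, and let $F_i$ be the first set containing it. The earlier sets are at positive distance from $P$. So for large $n$, on the event $d(\hat P_n,P)\le\delta_n$,
$$
P\in U\subseteq F_i\cap\{Q:d(Q,P)\le2\delta_n\}.
$$
Hence $\limsup_np_n(P;0)\le\alpha$. Since $F_i$ is good, for each $\epsilon$ some fixed $\pi\in\Pi_\epsilon(P)$ is safe on this event for large $n$. It follows that
$$
W(\hat g_n;P)\ge V(P)-\epsilon-4\delta_n-1/n \tag{A.1}
$$
almost surely on the event, so the rule is efficient.

*Upper bound in (a).* If $\alpha>\sup_P\rho(P;\mathcal P)$, use the single set $F_1=\mathcal P$. Then $P\in U$ whenever $d(\hat P_n,P)\le\delta_n$, so $p_n(P;0)\le\alpha+o(1)$ uniformly.

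*Upper bound in (b).* Let $\alpha$ exceed the right side of (b). It suffices to cover $\mathcal P$ by countably many good sets. Let $O$ be the union of all relatively open subsets of $\mathcal P$ that have such a cover. By separability, $O$ has one too.

Suppose $F=\mathcal P\setminus O$ is nonempty, and put $\mathcal S=\{P\in F:\rho(P;F)\ge\alpha\}$. If $\mathcal S$ is not dense in $F$, some closed ball $D$ of positive radius centered in $F$ misses $\mathcal S$. Because $\rho$ is monotone in its second argument, $F\cap D$ is good. Then $D\cap\mathcal P\subseteq O\cup(F\cap D)$ has a countable good cover. This puts the center of $D$ in $O$, a contradiction.

So $\mathcal S$ is dense in $F$. By Fatou's lemma, $Q\mapsto\pi\{B(g;Q)>k\}$ is lower semicontinuous. Its supremum over an open ball is therefore the same in $\mathcal S$ as in $F$. Thus $\rho(P;\mathcal S)=\rho(P;F)\ge\alpha$ for all $P\in\mathcal S$, which contradicts the choice of $\alpha$.

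*Part (c).* Necessity follows from (a). For sufficiency, fix $\alpha,\epsilon>0$ and use the rule with $F_1=\mathcal P$. For each $P$, choose $\pi_P\in\Pi_\epsilon(P)$ and $r_P\in(0,\epsilon)$ such that every $Q\in\mathcal P$ within $r_P$ of $P$ satisfies
$$
\pi_P\{B(g;Q)>k\}\le\alpha,\qquad V(Q)\le V(P)+\epsilon.
$$
Cover $\mathcal P$ by finitely many of the balls of radius $r_P/2$. If $Q$ lies in the ball around $P$, then $\pi_P\in\Pi_{3\epsilon}(Q)$. Moreover, $\pi_P$ is safe on $\{d(\hat P_n,Q)\le\delta_n\}$ once $4\delta_n$ is below the finitely many radii $r_P$. So (A.1) holds uniformly with $3\epsilon$ in place of $\epsilon$, and the rule is uniformly efficient.

For each $j$, the rule with $\alpha=1/j$ therefore has an $N_j$ beyond which the probabilities of an overrun and of a welfare loss above $1/j$ are uniformly at most $2/j$. Take $N_j$ strictly increasing and use that rule for $N_j\le n<N_{j+1}$. ∎

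### Proof of Theorem 2.2

Fix $M>0$. The set $\mathcal S=\{c:\int c>k\}$ has closure $\mathcal P$. Given $c\in\mathcal S$, replace it by $(1-\theta)c+\theta/2$ for a small $\theta>0$. Let $t\in(0,1)$ be the threshold whose budget is now $k$. Next set take-up to zero on $(t,t+\theta']$. For small $\theta,\theta'>0$, the resulting distribution $P$ lies in $\mathcal S$ and is arbitrarily close to the original one.

Since $V(P)=t+\theta'$, the selected threshold exceeds $t$ with $P^n$-probability tending to one. For large $n$, define $Q_n\in\mathcal S$ by adding $2M/(t\sqrt n)$ to take-up on $[0,t]$. Take-up under $P$ lies in $[\theta/2,1-\theta/2]$ there, so $\chi^2(Q_n\|P)=O(1/n)$. Under $Q_n$, every threshold above $t$ costs at least $k+2M/\sqrt n$. Lemma B.2 gives $p_n(Q_n;M/\sqrt n)\to1$.

Apply Lemma B.1 and intersect over positive integers $M$. Finally, for each $j$, consider the functions that take values in $\{0,1\}$ on a set of measure at least $1/j$. They form a closed set. Mixing with a constant in $(k,1)$ shows that this set has empty interior in $\mathcal P$. So $0<c<1$ almost everywhere on a residual set. ∎

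### Proof of Proposition 2.1

The plan is to build a family of distributions in which the rule can be misled near every member without leaving the closure of the family.

For finite sets $I,E$, write
$$
\mathcal G(I,E)=\{g\in\mathcal G:I\subseteq g,\ g\cap E=\emptyset\},
$$
and abbreviate $I\cup\{x\}$ to $I+x$. Fix a base point $x_0$. A *state* is a pair $(I,E)$ with $x_0\in I$ and $\mathcal G(I,E)\neq\emptyset$. A distribution $Q$ is *locked* at $(I,E)$ if:

- $X\in I\cup E$ almost surely and $B(I;Q)=k$;
- on $\{X=x_0\}$, the pair $(\tau,C)$ takes exactly the values $(1,0)$ and $(1,1)$, each with positive probability;
- every policy outside $\mathcal G(I,E)$ has $B(g;Q)>k$ or $W(g;Q)<W(I;Q)$.

The distribution with $X=x_0$, $\tau=1$ and $C\sim\text{Bernoulli}(k)$ is locked at $(\{x_0\},\emptyset)$.

Policies have finitely many intersections with $I\cup E$, so the inequalities in the third condition hold with a margin $5\gamma$ for some $\gamma>0$. Consequently, for every $P$ with $d(P,Q)<\gamma$,
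$$
g\notin\mathcal G(I,E)\ \Longrightarrow\ B(g;P)>k+\gamma\ \text{ or }\ W(g;P)<W(I;P)-\gamma. \tag{A.2}
$$
Below, *adjusting cost at a point* means moving probability between its two cost values. Throughout, $\theta>0$ is small and fixed, and $n$ is then taken large. All distributions constructed are within $O(\theta)+o(1)$ of $Q$, so (A.2) applies to them.

*Part (i).* Take $x_0$ from the ladder. Let $\mathcal S$ be the set of distributions in $\mathcal P_1$ that are locked at $(\{x_0\},\{x_1,\dots,x_{j-1}\})$ for some $j\ge1$. Take $Q\in\mathcal S$, locked at such a state $(I,E)$, and put $x=x_j\notin I\cup E$.

Mix $Q$ with weight $\theta$ on the atom $(\tau,C,X)=(1,0,x)$. Then adjust cost at $x_0$ to obtain $P$ with $B(I;P)=k$. The policy $g_j$ is feasible under $P$ and has welfare $W(I;P)+\theta$. Hence
$$
A_n=\{W(\hat g_n;P)>W(I;P)\}
$$
has $P^n$-probability tending to one. By (A.2), on $A_n$ either $B(\hat g_n;P)>k+\gamma$, or $\hat g_n\in\mathcal G(I+x,E)$.

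Fix $M'>M\ge0$, and obtain $Q_n$ from $P$ by moving mass $M'/n$ from $(1,0,x)$ to $(1,1,x)$. On $A_n$ we have $B(\hat g_n;Q_n)>k+M/n$. All policies in $\mathcal G(I+x,E)$ are now infeasible. Together with (A.2), this shows that $Q_n$ is locked at $(I,E+x)$, so $Q_n\in\mathcal S$.

Let $R_n$ be $Q_n$ conditioned on avoiding $(1,1,x)$. Then $dR_n/dP=1+O(1/n)$ uniformly, and Lemma B.2 gives
$$
\Pr\nolimits_{Q_n^n}(A_n)\ge(1-M'/n)^n\Pr\nolimits_{R_n^n}(A_n)\to e^{-M'}.
$$
Since $\theta$ and $M'-M$ can be arbitrarily small, Lemma B.1 applies with $a=e^{-M}$. Intersect the residual sets over rational $M\ge0$. Monotonicity extends the bound to real $M$. Since $\mathcal P_1$ is closed, the resulting distributions belong to it.

*Part (ii).* Call a state *hard* if $\mathcal G(I,E)$ has an exchange ladder or a tree. Choose as $x_0$ the point $y_1$ of an exchange ladder or the root of a tree. Then $(\{x_0\},\emptyset)$ is hard. Let $\mathcal S$ be the set of distributions in $\mathcal P_1$ that are locked at a hard state.

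Fix $M>0$ and $Q\in\mathcal S$, locked at the hard state $(I,E)$. By Lemma B.3, one of its two alternatives, (E) or (T), holds. Form the mixture $(1-3\theta)Q+2\theta R+\theta R'$, where $\tau=1$ and $R,R'$ are as follows.

| Alternative | $R$ | $R'$ |
|---|---|---|
| (E) | $X=x$, $C\sim\text{Bernoulli}(1/2)$ | $X=y$, $C=1$ |
| (T) | $X=x$, $C=0$ | $X=y_l$ with probability $2^{-l}$, $C=1$ |

Adjust cost at $x_0$ to obtain $P$ with $B(I;P)=k-\theta$. Under either alternative:

- some feasible policy has welfare at least $W(I;P)+2\theta$;
- policies in $\mathcal G(I,E+x)$ have welfare at most $W(I;P)+\theta$;
- policies in $\mathcal G(I+x,E)$ cost at least $k$.

Thus $A_n=\{W(\hat g_n;P)>W(I;P)+\theta\}$ has $P^n$-probability tending to one. On $A_n$, either $B(\hat g_n;P)>k+\gamma$, or $\hat g_n\in\mathcal G(I+x,E)$.

Define $Q_n$ by one further adjustment. Under (E), raise $B(\{x\};\cdot)$ by $u=2M/\sqrt n$. Under (T), choose $m\ge1$ such that $u=\theta2^{-m}$ lies in $[2M/\sqrt n,4M/\sqrt n)$, and raise $B(\{x_0\};\cdot)$ by $u$. In both cases $\chi^2(Q_n\|P)=O(1/n)$, and $B(\hat g_n;Q_n)\ge k+u$ on $A_n$. By Lemma B.2,
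$$
p_n(Q_n;M/\sqrt n)\to1.
$$

It remains to show that $Q_n\in\overline{\mathcal S}$. In checking the third locking condition, policies outside $\mathcal G(I,E)$ are covered by (A.2), because enlarging $I$ only raises its welfare.

Under (E), $B(I+y;Q_n)=k$. A policy in $\mathcal G(I,E)$ is infeasible if it contains $x$. It has lower welfare than $I+y$ if it omits both $x$ and $y$. So $Q_n$ is locked at the hard state $(I+y,E+x)$.

Under (T), for $L>m$ let $Q_{n,L}$ move all the mass of $y_{L+1},y_{L+2},\dots$ to $y_L$. Put
$$
I'=I\cup\{y_1,\dots,y_m\},\qquad E'=E\cup\{y_{m+1},\dots,y_L,x\}.
$$
Then $B(I';Q_{n,L})=k-\theta+u+\theta(1-2^{-m})=k$. By the monotonicity in (T), $\mathcal G(I',E')=\mathcal G(I+y_m,E+y_{m+1})$, so $(I',E')$ is hard. Any other policy in $\mathcal G(I,E)$ either contains $y_{m+1}$ and is infeasible, or omits $y_m$ and has lower welfare than $I'$. Hence $Q_{n,L}\in\mathcal S$, and $Q_{n,L}\to Q_n$ as $L\to\infty$.

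Apply Lemma B.1 with $a=1$ and intersect over positive integers $M$. ∎

### Proof of Proposition 3.1

With probability tending to one uniformly in $P$, $\sup_g|\widehat B_n(g)-B(g;P)|\le t_n$. On this event every feasible policy meets the relaxed constraint. Therefore
$$
W(\hat g_n;P)\ge V(P)-2\sup_g|\widehat W_n(g)-W(g;P)|,\qquad B(\hat g_n;P)\le k+2t_n.
$$
This proves the first assertion.

For the second, it suffices that for each $P$ no policy has its budget in some interval $(k,k+\eta)$. If $P\in\mathcal P_+$ and there is no ladder, this is Lemma B.4(i). In the other case, note that each infeasible policy has $P\{X\in g\}>k$. If there were infinitely many of them, Fatou's lemma would give a point that belongs to infinitely many policies. So only finitely many policies are infeasible, and the interval exists. ∎

### Proof of Proposition 4.1

Fix $P\in\mathcal P_+$, put $\mu=B(\cdot;P)$, and take $K$ and $\eta$ from Lemma B.4(ii). Let $m^*$ be the least $m$ such that every $h\in K$ agrees with a member of $\mathcal E_m$ up to a $\mu$-null set. Since $K$ is finite, Lemma B.5 shows that $m^*$ is an almost surely finite stopping time.

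Condition on $m^*=m$ and on the first $m$ observations. By dominated convergence, it suffices to prove the claims conditionally. Now $\mathcal E_m$ is a fixed finite family, and the later observations are independent draws from $P$.

The sets $g$, $e$ and $g\setminus e$, for $g\in\mathcal G$ and $e\in\mathcal E_m$, form a finite union of VC classes. Let $D_n$ be the event that $|\widehat B_n-\mu|\le t_n$ on all these sets. Its probability tends to one. On $D_n$, for large $n$, the following three statements hold.

1. For every $m'\le m$, $\mathcal A_{m'}=\{e\in\mathcal E_{m'}:\mu(e)\le k\}$. This is because $2t_n$ is eventually below each of the finitely many positive values of $\mu(e)-k$.
2. The index $\hat m$ exists and $\hat m\le m$. Indeed, $|\widehat B_n(g)-k|\le t_n$ implies $|\mu(g)-k|\le2t_n<\eta$. So $g$ is within $2t_n$ of some $h\in K$. The member $e\in\mathcal A_m$ that agrees with $h$ has $\widehat B_n(g\setminus e)\le3t_n$.
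3. Any fixed policy $g$ with $\mu(g)=k$ has $\mu(g\setminus e)=0$ for some $e\in\mathcal A$. Indeed, the definition of $\hat m$ gives $e\in\mathcal A\subseteq\mathcal E_m$ with $\mu(g\setminus e)\le4t_n$, and $\mathcal E_m$ is finite. Here the required $n$ may depend on $g$.

*Feasibility.* A fixed pair $(g,e)$ with $\mu(g\setminus e)>s_n$ passes the test in step 2 of the rule with probability at most $\exp(-ns_n/2)$, because $C\le1$. Among the first $\lfloor ns_n\rfloor$ policies and the sets in $\mathcal E_m$, the probability that any such pair passes is at most
$$
3^m\,ns_n\exp(-ns_n/2)\to0.
$$
Suppose none passes and $D_n$ occurs. By statements 1 and 2, a policy approved through an anchor $e$ has $\mu(g)\le\mu(e)+\mu(g\setminus e)\le k+s_n$. Every other approved policy is feasible.

*Efficiency.* Fix a feasible $g$ with $W(g;P)\ge V(P)-\epsilon$. If $\mu(g)<k$, then $\widehat B_n(g)\le k-t_n$ on $D_n$ for large $n$. If $\mu(g)=k$, then statement 3 and $ns_n\to\infty$ show that $g$ is approved almost surely on $D_n$ for large $n$. In both cases, with probability tending to one,
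$$
W(\hat g_n;P)\ge V(P)-\epsilon-2\sup_{g'}|\widehat W_n(g')-W(g';P)|.
$$
Since $\epsilon$ is arbitrary, the rule is efficient. ∎

### Proof of Theorem 2.3

Proposition 3.1 gives (a) with $t_n=n^{-1/4}$, and sufficiency in (c) with $t_n=s_n/2$. Proposition 4.1 gives sufficiency in (b).

If $ns_n\not\to\infty$, then $s_n\le M/n$ on an infinite set $\mathcal N$ for some $M$. For any efficient rule, Proposition 2.1(i) gives $P$ with $\limsup_np_n(P;s_n)\ge e^{-M}>0$. This proves necessity in (b). Proposition 2.1(ii) gives necessity in (c) in the same way. ∎

### Proof of Theorem 2.4

Proposition 3.1 gives the positive claims. For the converse, let $x_0$ belong to infinitely many policies. Let $\mathcal S$ be the set of distributions locked at a state with $\mathcal G(I,E)$ infinite. Fix $M>0$ and $Q\in\mathcal S$, locked at such a state.

Two members of $\mathcal G(I,E)$ differ at some point $x\notin I\cup E$. Put $\sigma=1$ if $\mathcal G(I,E+x)$ is infinite. Otherwise $\mathcal G(I+x,E)$ is infinite, and we put $\sigma=-1$.

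Mix $Q$ with a small weight $\theta<\gamma$ on the distribution with $X=x$, $\tau=\sigma$ and $C=\pm1$ equally likely. Adjust cost at $x_0$ to obtain $P$ with $B(I;P)=k$. All policies in $\mathcal G(I,E)$ then cost $k$. So
$$
A_n=\{W(\hat g_n;P)>W(I;P)+\sigma\theta/2\}
$$
has $P^n$-probability tending to one for any efficient rule. By (A.2), on $A_n$ either $B(\hat g_n;P)>k+\gamma$, or $\hat g_n\in\mathcal G(I,E)$ and $x\in\hat g_n$ exactly when $\sigma=1$.

Put $u=2M/\sqrt n$. If $\sigma=1$, raise $B(\{x\};\cdot)$ by $u$. If $\sigma=-1$, lower it by $u$ and raise $B(\{x_0\};\cdot)$ by $u$. The resulting $Q_n$ has $\chi^2(Q_n\|P)=O(1/n)$, and $B(\hat g_n;Q_n)\ge k+u$ on $A_n$ for large $n$.

By (A.2), $Q_n$ is locked at $(I,E+x)$ if $\sigma=1$. It is locked at $(I+x,E)$ if $\sigma=-1$, because then $W(I+x;Q_n)=W(I;Q_n)-\theta$ and $\theta<\gamma$. So $Q_n\in\mathcal S$. For every infinite $\mathcal N$, Lemmas B.1 and B.2 give a distribution with $\limsup_{n\in\mathcal N}p_n(\cdot\,;M/\sqrt n)=1$. Conclude as in the proof of Theorem 2.3. ∎

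## Appendix B. Auxiliary lemmas

### B.1 Lemmas for the lower bounds

**Lemma B.1.** *Fix a rule, tolerances $s_n$, an infinite set $\mathcal N$, a number $a$ and a nonempty family $\mathcal S$. Suppose that for every $Q\in\mathcal S$ and $\eta>0$ there are $n\in\mathcal N$ and $Q'\in\overline{\mathcal S}$ with*
$$
n>1/\eta,\qquad d(Q,Q')<\eta,\qquad p_n(Q';s_n)>a-\eta.
$$
*Then $\limsup_{n\in\mathcal N}p_n(P;s_n)\ge a$ on a residual, and hence nonempty, subset of $\overline{\mathcal S}$.*

*Proof.* If $P_j\to P$, then
$$
p_n(P_j;s_n)\ge\Pr\nolimits_{P^n}\{B(\hat g_n;P)>k+s_n+2d(P_j,P)\}-n\,d(P_j,P).
$$
The right side tends to $p_n(P;s_n)$, so $p_n(\cdot\,;s_n)$ is lower semicontinuous. The sets
$$
O_j=\bigcup_{n\in\mathcal N,\ n>j}\{P\in\overline{\mathcal S}:p_n(P;s_n)>a-1/j\}
$$
are therefore open in $\overline{\mathcal S}$, and they are dense by hypothesis. Total variation is a complete metric, so Baire's theorem applies to $\bigcap_jO_j$. ∎

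**Lemma B.2.** *If $\chi^2(Q_n\|P)=\mathbb E_P[(dQ_n/dP-1)^2]=O(1/n)$ and $\Pr_{P^n}(A_n)\to1$, then $\Pr_{Q_n^n}(A_n)\to1$.*

*Proof.* By Cauchy–Schwarz, $\Pr_{Q_n^n}(A_n^c)\le(1+\chi^2(Q_n\|P))^{n/2}\Pr_{P^n}(A_n^c)^{1/2}$. ∎

**Lemma B.3.** *Every hard state $(I,E)$ satisfies at least one of the following.*

*(E) There are $x,y\notin I\cup E$ such that $\mathcal G(I+x,E+y)\ne\emptyset$ and $(I+y,E+x)$ is hard.*

*(T) There are distinct points $x,y_1,y_2,\dots\notin I\cup E$ such that $\mathcal G(I+x,E)\ne\emptyset$, every $\mathcal G(I+y_m,E+y_{m+1})$ has a tree, and every $g\in\mathcal G(I,E)$ satisfies*
$$
\mathbf 1\{y_1\in g\}\ge\mathbf 1\{y_2\in g\}\ge\dots\ge\mathbf 1\{x\in g\}.
$$

*Proof.* In (E), the condition $x,y\notin I\cup E$ is automatic once both classes are nonempty. Suppose (E) fails. The first rung of an exchange ladder would give (E), so $\mathcal G(I,E)$ has a tree.

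Write $y\prec x$ if $\mathcal G(I+y,E+x)$ has a tree. This implies $y\notin E$, $x\notin I$ and $x\ne y$. The relation has four properties.

- It is nonempty, since $z_\emptyset\prec z_1$ for any tree of $\mathcal G(I,E)$.
- If $y\prec x$, every member of $\mathcal G(I,E)$ that contains $x$ also contains $y$. Otherwise (E) would hold.
- It is transitive. If $y\prec z\prec x$, the previous property gives $\mathcal G(I+y,E+z)\subseteq\mathcal G(I+y,E+x)$.
- It is dense. If $y\prec x$ and $z$ is the root of a tree of $\mathcal G(I+y,E+x)$, the two subtrees show that $y\prec z\prec x$.

Choose $a\prec x\prec b$, and then successively $a\prec y_1\prec y_2\prec\dots\prec x$. The points $x,y_1,y_2,\dots$ are distinct. Each has a predecessor and a successor, so each lies outside $I\cup E$. The relation $x\prec b$ gives $\mathcal G(I+x,E)\ne\emptyset$. The rest of (T) follows from the definition of $\prec$ and its second property. ∎

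### B.2 Lemmas for the rules

Let Assumption 2.1 hold and fix $P\in\mathcal P_+$. Then $\mu=B(\cdot;P)$ is a finite measure, bounded above by the law $P_X$ of $X$. Identify sets that differ by a $\mu$-null set, and let $\overline{\mathcal G}$ be the closure of $\mathcal G$ in the metric $\mu(g\triangle h)$. It is complete and totally bounded, hence compact. Put
$$
K=\{h\in\overline{\mathcal G}:\mu(h)=k\}.
$$

**Lemma B.4.** *(i) If there is no ladder, then for some $\eta>0$ no policy has $k<\mu(g)<k+\eta$.*

*(ii) If there is no exchange ladder, then $K$ is finite. Moreover, for some $\eta>0$, every policy with $|\mu(g)-k|<\eta$ satisfies $\mu(g\triangle h)=|\mu(g)-k|$ for some $h\in K$.*

*Proof.* (i) Otherwise there are policies $g_j\to h\in K$ with $\mu(g_j)>k$, and hence $\mu(g_j\setminus h)>0$. Pass to a subsequence such that
$$
\sum_{l\ge1}\mu(g_l\triangle h)<k,\qquad \sum_{l>j}\mu(g_l\triangle h)<\mu(g_j\setminus h)\quad\text{for all }j.
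$$
Choose $x_0\in h$ outside $\bigcup_l(g_l\triangle h)$. Choose $x_j\in g_j\setminus h$ outside $\bigcup_{l>j}(g_l\triangle h)$. These points and policies form a ladder.

(ii) Fix $h\in K$. I claim that every policy in some open ball around $h$ has $\mu(g\setminus h)=0$ or $\mu(h\setminus g)=0$. Otherwise there are $g_j\to h$ with both quantities positive. Along a subsequence,
$$
\sum_{l>j}\mu(g_l\triangle h)<\min\{\mu(g_j\setminus h),\mu(h\setminus g_j)\}\quad\text{for all }j.
$$
Choosing $x_j\in g_j\setminus h$ and $y_j\in h\setminus g_j$ outside $\bigcup_{l>j}(g_l\triangle h)$ gives an exchange ladder. This proves the claim.

Hence $\mu(g\triangle h)=|\mu(g)-k|$ for policies in that ball, and by continuity for all members of $\overline{\mathcal G}$ in it. So $h$ is isolated in the compact set $K$, which must be finite. The complement in $\overline{\mathcal G}$ of these finitely many balls is compact and misses $K$. Thus $|\mu(\cdot)-k|$ is bounded below on it by some $\eta>0$. ∎

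**Lemma B.5.** *Suppose there is no tree, and let $h\in\overline{\mathcal G}$. Almost surely, $\mu(e\triangle h)=0$ for some $e\in\bigcup_m\mathcal E_m$.*

*Proof.* Take policies $g_l\to h$. By total boundedness in $L^1(P_X)$, a subsequence of their indicators converges $P_X$-almost everywhere to the indicator of a Borel set $h'$. Since $\mu\le P_X$, we have $\mu(h\triangle h')=0$.

Label $X_i$ by $b_i=\mathbf 1\{X_i\in h'\}$. Almost surely, every finite part of this labeled sequence agrees with some $g_l$. Start with $T$ empty and scan the observations in order, appending $(X_i,b_i)$ to $T$ whenever $e_T$ misclassifies it. If $T$ grew without bound, it would be a sequence consistent with $\mathcal G$ on which every prediction is wrong. The result quoted in Section 4 excludes this.

So, almost surely, there are $m$ and a labeled subsequence $T$ of $X_1,\dots,X_m$ such that $X_i\notin e_T\triangle h'$ for all $i>m$. Fix a choice of $m$, indices and labels, and condition on $X_1,\dots,X_m$. The event just described has conditional probability zero unless $P_X(e_T\triangle h')=0$. There are only countably many such choices, which proves the lemma. ∎
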